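\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,natbib,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathbb{E}}

\title{Between Volatility and Default: Valuing Threshold Policies of Spectrally Negative Jump Diffusions with Calibrated Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask in which direction a continuous diffusion errs once it has been calibrated to a spectrally negative jump diffusion. The latter has continuous coefficients, positive volatility, bounded jump intensity, and natural boundaries between jumps. Calibration means that all upper threshold policies are valued correctly at given discount rates. If the jumps preserve the order of the states, then for any two rates $0<r_1<r_2$ they can be replaced either by additional volatility or by a default intensity, with the drift adjusted. The first replacement undervalues threshold policies at rates between $r_1$ and $r_2$ and overvalues them outside this interval. The second does the opposite. These bounds are best possible among all jump diffusions with the same volatility and the same values at $r_1$ and $r_2$. They extend to optimal stopping values for rates $r\geq r_1$ and payoffs satisfying a relative concavity condition. The bounds follow from an exact error formula. It also shows that, if jumps are present, no diffusion without killing and with a natural lower boundary can be calibrated at three positive rates.
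\end{abstract}

\section{Introduction}

Perpetual American calls and irreversible investment opportunities are typically exercised when an underlying process $X$ first rises to a threshold $y$ (see \citet{DP}). If $X$ has no upward jumps, such a policy is worth the payoff at $y$ times
$$
L_r(x,y)=\E_x\left[e^{-r\tau_y}\right],\qquad \tau_y=\inf\{t\geq 0: X_t\geq y\}.
$$
Downward jumps therefore affect the valuation only by delaying exercise. This makes it tempting to replace them by some feature of a continuous diffusion, for which the stopping problem is well understood.

\citet{AMR} studied this idea for spectrally negative jump diffusions with jump intensity $\lambda$ (see also \citet{AR}). They deleted the jumps and showed that the resulting diffusion, discounted at the rates $r+\lambda$ and $r$, sandwiches the value. They also showed that at a \emph{fixed} rate $r$ an optimal threshold can be reproduced by adjusting the discount rate, or by a deterministic process with a certainty equivalent growth rate. A calibrated model is useful, however, mainly for problems to which it was not calibrated. This suggests the following question. \emph{At how many discount rates can a single continuous diffusion reproduce the threshold values of a jump diffusion, and in which direction does it err at the other rates?}

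Two lines of research come close to this question. \citet{AJ}, \citet{EH}, and \citet{HK} construct diffusions consistent with perpetual option values at one rate, and \citet{NV} recover both coefficients of a continuous diffusion from exit data at two rates. \citet{Vidmar} shows that several classes of processes with one-sided jumps are determined by their complete first passage laws. These are results on identification rather than on the error of a misspecified model. On the other hand, \citet{BJ}, \citet{BR}, and \citet{ET} order prices in models with jumps whose local characteristics are ordered, relying on the propagation of convexity or a similar property. Closest in spirit is the comparison of a martingale with jumps to a continuous martingale with the same local variance, for test functions with a convex derivative; see \citet{KMP}. Our two models are linked by their values instead of their local moments.

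Our main result is Theorem \ref{main}. Work under the standing assumptions of Section 2, suppose that the state after a jump is a nondecreasing function of the state before it, and fix $0<r_1<r_2$. We construct two diffusions which reproduce $L_{r_1}$ and $L_{r_2}$ exactly. In $Y^\sigma$ the jumps are replaced by additional volatility, and in $Y^\kappa$ by a killing, or default, intensity. For all $x<y$ we then have
\begin{align*}
L^\sigma_r(x,y)\leq L_r(x,y)\leq L^\kappa_r(x,y)&\qquad\text{if } r_1\leq r\leq r_2,\\
L^\kappa_r(x,y)\leq L_r(x,y)\leq L^\sigma_r(x,y)&\qquad\text{if } 0<r\leq r_1\text{ or } r\geq r_2.
\end{align*}
No convexity of the coefficients or of the fundamental solutions is needed. The bounds depend only on the volatility and on the values at $r_1$ and $r_2$, and no better bounds can be derived from this information.

The inequalities are two cases of an exact formula, valid without monotonicity of the jumps. It writes the error of a suitably calibrated diffusion as an explicit polynomial in $r$ times the Laplace transform of a nonnegative measure. The two bounds of \citet{AMR} for $L_r$ correspond to polynomials of degree $0$ and $1$, and ours to degrees $2$ and $3$. The formula also shows that there is no further step: once jumps are present, no diffusion, even with killing, can be calibrated at four rates.

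The idea behind the formula comes from the theory of Chebyshev systems \citep{KS}. The total positivity of solutions of Sturm--Liouville equations is classical \citep{Karlin}, as is the iteration of Wronskians \citep{Crum}; we prove the version that we need. For L\'evy processes the sandwich reduces to polynomial interpolation of the Laplace exponent. Our contribution is that the calibration, the sign of its error, and its optimality all persist for state dependent coefficients.

Section 2 sets up the model. The error formula is derived in Section 3 and the sandwich in Section 4. Section 5 treats exercise thresholds, certainty equivalents, and optimal values. Section 6 gives illustrations, and Section 7 concludes.

\section{The Setup and Standing Assumptions}

As in \citet{AMR}, the process lives on $\I=(a,b)$ and solves
$$
dX_t=\alpha(X_{t-})dt+\sigma(X_{t-})dW_t+\int\gamma(X_{t-},\eta)\tilde N(d\eta,dt),
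$$
where $\tilde N$ is a compensated Poisson random measure with intensity $\lambda\mathfrak m(d\eta)dt$, $\mathfrak m$ is a probability measure, and $a-x<\gamma(x,\eta)\leq0$. Put $A=\sigma^2/2$, $\tilde\alpha=\alpha-\lambda\int\gamma\,d\mathfrak m$, and $\nu(x,B)=\lambda\mathfrak m\{\eta:x+\gamma(x,\eta)\in B\}$. The generator is
\begin{equation}\label{gen}
\G f(x)=\tilde\A f(x)-\lambda f(x)+\int f(z)\,\nu(x,dz),\qquad \tilde\A f=Af''+\tilde\alpha f'.
\end{equation}
Only these quantities matter. By a \emph{model} we mean any triple $(\sigma,\tilde\alpha,\nu)$ with the following properties.
\begin{description}
\item[(B1)] The functions $\sigma>0$ and $\tilde\alpha$ are continuous, and $a$ and $b$ are natural boundaries for the diffusion $\tilde X$ generated by $\tilde\A$.
\item[(B2)] For some $\lambda\in(0,\infty)$, each $\nu(x,\cdot)$ is a measure on $(a,x]$ of mass $\lambda$, and $x\mapsto\nu(x,\cdot)$ is weakly continuous.
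\end{description}
The process follows $\tilde X$ between the times of an independent Poisson process of rate $\lambda$, at which it moves according to $\nu/\lambda$. An atom at $x$ is allowed, so the rate $\nu(x,(a,x))$ of actual jumps may depend on the state. We say that $X$ \emph{jumps below $y$} if this rate is positive at some $x<y$. The next condition is assumed only where stated.
\begin{description}
\item[(M)] For each $v\in\I$, the function $N(x,v)=\nu(x,(a,v])$ is nonincreasing in $x\in(v,b)$.
\end{description}
It holds whenever $x+\gamma(x,\eta)$ is nondecreasing in $x$, and in particular for additive and for proportional jumps.

Let $\zeta_c=\inf\{t\geq0:X_t\leq c\}$, let $c<x\leq y$, and put $T=\tau_y\wedge\zeta_c$. If $f$ is bounded and continuous on $(a,y]$ and $C^2$ on $[c,y]$, Dynkin's formula gives
\begin{equation}\label{dyn0}
\E_x\left[e^{-rT}f(X_T)\right]-f(x)=\E_x\int_0^Te^{-rt}(\G-r)f(X_t)\,dt,\qquad r>0.
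\end{equation}
We have $\zeta_c\uparrow\infty$ as $c\downarrow a$. Hence, if in addition $f\in C^2(\I)$ and $(\G-r)f$ does not change sign,
\begin{equation}\label{dyn}
f(y)L_r(x,y)-f(x)=\E_x\int_0^{\tau_y}e^{-rt}(\G-r)f(X_t)\,dt .
\end{equation}

By a \emph{diffusion} $Y$ we mean the process on $\I$ generated by
$$
\A f=A_Yf''+\alpha_Yf'-\kappa f,
$$
with continuous coefficients $A_Y>0$, $\alpha_Y$, and $\kappa\geq0$, killed if it reaches $a$ or $b$. Let $S'$ be its scale density and $m'=1/(A_YS')$ its speed density. We use the following classical facts (\citet{BS}, pp.~18--19). For $r>0$ there is a positive increasing solution $\phi_r$ of $\A\phi_r=r\phi_r$ such that
$$
L^Y_r(x,y):=\E_x\left[e^{-r\tau^Y_y}\right]=\frac{\phi_r(x)}{\phi_r(y)},\qquad x\leq y,
$$
and $\phi_r'/S'$ is positive and increasing. When $\kappa=0$, the boundary $a$ is natural if and only if
\begin{equation}\label{natural}
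\phi_r(a+)=0\quad\text{and}\quad(\phi_r'/S')(a+)=0
\end{equation}
for one, and then for every, $r>0$. Since $(\log(\phi_r'/S'))'=r\phi_r/(A_Y\phi_r')$, the second condition says that $\phi_r/(A_Y\phi_r')$ is not integrable at $a$. For $Y=\tilde X$ we write $\tilde\psi_r$ instead of $\phi_r$.

Finally, monotonicity and Jensen's inequality give, for every $[0,\infty]$-valued random variable $\tau$,
\begin{equation}\label{jensen}
\E[e^{-r\tau}]\leq\left(\E[e^{-s\tau}]\right)^{\min(1,r/s)},\qquad r,s>0.
\end{equation}

The existence of a smooth increasing solution of $\G\psi=r\psi$ is assumption (A1) of \citet{AMR}. Under (B1) and (B2) it follows from the usual Volterra construction of scale functions. We record this construction because the approximations are needed later.

\begin{lemma}\label{psi}
For every $r>0$ there is $\psi_r\in C^2(\I)$ with $\psi_r>0$, $\psi_r'>0$, $\G\psi_r=r\psi_r$, and $L_r(x,y)=\psi_r(x)/\psi_r(y)$ for $x\leq y$. Moreover, $\psi_r(a+)=0$, $\psi_r(b-)=\infty$, and $\psi_r/(A\psi_r')$ is not integrable at $a$.
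\end{lemma}
\begin{proof}
Let $S'$ and $m'$ belong to $\tilde X$. The equation $\G u=ru$ reads
\begin{equation}\label{volterra}
\left(\frac{u'}{S'}\right)'(x)=m'(x)\left[ru(x)+\int(u(x)-u(z))\,\nu(x,dz)\right].
\end{equation}
For $c\in\I$ impose $u=0$ on $(a,c]$ and $u'(c+)=1$. The bracket is bounded in modulus by $(r+2\lambda)\sup_{[c,x]}|u|$, so Picard iteration gives a solution $\psi^c_r$ on $[c,b)$. It is $C^2$ there by (B2). The bracket is nonnegative as long as $u$ has been increasing, so $(\psi_r^c)'>0$ on $[c,b)$. By \eqref{dyn0},
$$
\frac{\psi^c_r(x)}{\psi^c_r(y)}=\E_x\left[e^{-r\tau_y};\tau_y<\zeta_c\right]\uparrow L_r(x,y)\qquad\text{as }c\downarrow a.
$$
Normalized at a fixed point, the functions $\psi^c_r$ therefore converge pointwise and locally boundedly to a positive nondecreasing function $\psi_r$ with $L_r(x,y)=\psi_r(x)/\psi_r(y)$. By \eqref{volterra} their scale derivatives are locally equi-Lipschitz, and by the mean value theorem these derivatives are locally bounded. Thus the convergence holds locally in $C^1$. Passing to the limit in the integrated form of \eqref{volterra} shows that $\psi_r$ is a $C^2$ solution. The function $\psi_r'/S'$ is nonnegative and strictly increasing, so $\psi_r'>0$.

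We have $(\G-r)\tilde\psi_r\leq0\leq(\G-r)\tilde\psi_{r+\lambda}$. Hence \eqref{dyn} gives the bounds in Lemma 3.2 of \citet{AMR},
\begin{equation}\label{old}
\frac{\tilde\psi_{r+\lambda}(x)}{\tilde\psi_{r+\lambda}(y)}\leq\frac{\psi_r(x)}{\psi_r(y)}\leq\frac{\tilde\psi_r(x)}{\tilde\psi_r(y)},\qquad x\leq y.
\end{equation}
The upper bound gives the limits at $a$ and $b$. The lower bound gives $\psi_r/\psi_r'\geq\tilde\psi_{r+\lambda}/\tilde\psi_{r+\lambda}'$, and the last claim follows from \eqref{natural} for $\tilde X$.
\end{proof}

\section{Continuous Substitutes and Their Error}

We say that a diffusion $Y$ \emph{matches $X$ at the rate $s>0$} if $L^Y_s(x,y)=L_s(x,y)$ for all $x\leq y$. Because $\psi_s(a+)=0$, optional stopping shows that this is equivalent to $\A\psi_s=s\psi_s$. It is convenient to say that $Y$ \emph{matches $X$ at the rate $0$} if $\kappa=0$ and $a$ is natural for $Y$; we then put $\phi_0=1$. In either case $\G\phi_s=\A\phi_s$. Also, $\phi_r(a+)=0$ for all $r>0$, by \eqref{natural} or \eqref{jensen}.

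Let $n\in\{0,1,2,3\}$ and $0\leq s_1<\dots<s_n$. We call $Y$ a \emph{substitute of order $n$ with nodes $s_1,\dots,s_n$} if it matches $X$ at these rates and $\A-(\tilde\A-\lambda)$ involves only derivatives of order less than $n$. Thus order $1$ permits an adjustment of the killing rate, order $2$ also of the drift, and order $3$ also of the volatility. The substitute of order $0$ is $\tilde X$ killed at rate $\lambda$, and the substitute of order $1$ with node $0$ is $\tilde X$. These are the two processes in \eqref{old}. We write
$$
P(r)=\prod_{i=1}^n(s_i-r).
$$

The first two lemmas concern only a diffusion $Y$ with $\phi_r(a+)=0$. Put $\J f(x)=\int_a^xf(v)dv$. Let $\mathcal K$ consist of those finite compositions $T$ of $\J$ and of multiplications by strictly positive continuous functions for which $T\phi_r$ is finite for every $r>0$. For such $T$, the number $Tf(x)$ is the integral of $f$ against a nonzero nonnegative measure on $(a,x]$.

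\begin{lemma}\label{ratio}
For every $T\in\mathcal K$ and $s>0$ there is $T^s\in\mathcal K$ such that
$$
\left(\frac{T\phi_r}{T\phi_s}\right)'=(r-s)\,T^s\phi_r\qquad\text{for all }r>0.
$$
\end{lemma}
\begin{proof}
We use induction on the length of $T$. The Wronskian $(\phi_r'\phi_s-\phi_r\phi_s')/S'$ has derivative $(r-s)\phi_r\phi_sm'$. It vanishes at $a$, since the solutions vanish there and their scale derivatives stay bounded. For the identity map we may thus take $T^sf=S'\phi_s^{-2}\J(m'\phi_sf)$.

Multiplication by a positive function does not change the ratio. If the claim holds for $T$, and $\J T\in\mathcal K$, put $F_r=T\phi_r$. By Tonelli's theorem,
\begin{align*}
\left(\frac{\J F_r}{\J F_s}\right)'(x)&=\frac{F_s(x)}{\J F_s(x)^2}\int_a^xF_s(v)\left[\frac{F_r}{F_s}(x)-\frac{F_r}{F_s}(v)\right]dv\\
&=(r-s)\frac{F_s(x)}{\J F_s(x)^2}\,\J\big((\J F_s)\,T^s\phi_r\big)(x),
\end{align*}
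which has the required form.

At each step the identity shows that the new operator is finite on $\phi_r$ for $r\neq s$. The first step shows that $\phi_s/\phi_{s/2}$ is increasing, and hence bounded on each $(a,x]$. This gives finiteness on $\phi_s$ as well.
\end{proof}

If $\kappa=0$ and $a$ is natural, then \eqref{natural} gives
\begin{equation}\label{zero}
\phi_r'=rS'\J(m'\phi_r).
\end{equation}
In this case Lemma \ref{ratio} also holds for the identity map and $s=0$. Applied to the operator in \eqref{zero}, the lemma yields
\begin{equation}\label{tp2}
(\phi_r'/\phi_s')'>0,\qquad r>s>0.
\end{equation}

\begin{lemma}\label{taylor}
Let $1\leq n\leq3$ and $0\leq s_1<\dots<s_n$. If $s_1=0$, assume that $\kappa=0$ and that $a$ is natural. For $r>0$ and $x\in\I$ there is a linear combination $q$ of $\phi_{s_1},\dots,\phi_{s_n}$ such that $\rho_r(x,\cdot)=\phi_r-q$ and its derivatives of order less than $n$ vanish at $x$, and
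\begin{equation}\label{rem}
\rho_r(x,z)=P(r)\int_{(a,x]}\phi_r(v)\,\pi(x,z,dv),\qquad z\leq x.
\end{equation}
Here $\pi$ is a nonnegative kernel that does not depend on $r$, and $\pi(x,z,\cdot)$ is nonzero exactly when $z<x$.
\end{lemma}
\begin{proof}
Let $T_0$ be the identity, $T_i=T_{i-1}^{s_i}$, and $e_i=T_{i-1}\phi_{s_i}>0$. Define $D_0f=f$ and $D_if=(D_{i-1}f/e_i)'$. Lemma \ref{ratio} gives
$$
D_n\phi_r=(-1)^nP(r)\,T_n\phi_r.
$$
The kernel of $D_n$ has dimension $n$. It contains the functions $\phi_{s_i}$; if $s_1=0$, then already $D_1\phi_0=0$. These functions are eigenfunctions of $\A$ with distinct eigenvalues, so they span the kernel.

With $Kf(z)=\int_z^xf(v)dv$, set
$$
\rho_r(x,\cdot)=P(r)\,e_1K\big(e_2K(\cdots e_nK(T_n\phi_r)\cdots)\big).
$$
Then $D_n\rho_r(x,\cdot)=D_n\phi_r$, so $q=\phi_r-\rho_r(x,\cdot)$ lies in the kernel. In particular, $\rho_r(x,\cdot)$ is $C^2$. It is $O(|z-x|^n)$ as $z\to x$, so the stated derivatives vanish. For $z\leq x$ all the integrations are positively oriented, and none of the operators depends on $r$. This gives \eqref{rem} and the properties of $\pi$.
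\end{proof}

We can now compute the error of any substitute.

\begin{theorem}\label{error}
Let $Y$ be a substitute of order $n$ with nodes $s_1,\dots,s_n$, and let $x<y$. There is a nonnegative measure $M$ on $[0,\infty)$ such that, for every $r>0$,
\begin{equation}\label{errorformula}
L_r(x,y)-L^Y_r(x,y)=\prod_{i=1}^n(s_i-r)\int_{[0,\infty)}e^{-rt}M(dt),
\end{equation}
the integral being finite. If $n\geq1$, then $M\neq0$ if and only if $X$ jumps below $y$.
\end{theorem}
\begin{proof}
For $n=0$ put $q=0$ and $\pi(x,z,\cdot)=\delta_z$, so that \eqref{rem} still holds. Fix $v\in\I$ and write $\phi_r=q+\rho_r(v,\cdot)$. Matching gives $(\G-\A)q=0$. By \eqref{gen}, $\G-\A$ is integration against $\nu$ plus a differential operator involving only derivatives of order less than $n$. The latter annihilates $\rho_r(v,\cdot)$ at $v$. Therefore
$$
(\G-r)\phi_r(v)=(\G-\A)\phi_r(v)=P(r)\int\nu(v,dz)\int\pi(v,z,d\xi)\,\phi_r(\xi).
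$$
This has constant sign in $v$, so \eqref{dyn} applies to $\phi_r$. Divide by $\phi_r(y)$ and use $\phi_r(\xi)/\phi_r(y)=\E_\xi[e^{-r\tau^Y_y}]$. We obtain \eqref{errorformula} with
$$
M(B)=\E_x\int_0^{\tau_y}dt\int\nu(X_t,dz)\int\pi(X_t,z,d\xi)\,\mathbb P_\xi\left(t+\tau^Y_y\in B\right).
$$
The transform of $M$ is finite when $r$ is not a node, and hence for all $r>0$ by monotonicity.

Let $n\geq1$. Then $M\neq0$ exactly when, with positive probability, $X$ spends positive time before $\tau_y$ in $O=\{v<y:\nu(v,(a,v))>0\}$. This set is open by (B2). If it is nonempty, the regular diffusion $\tilde X$ enters it before reaching $y$, and before the first Poisson time, with positive probability. This proves the last claim.
\end{proof}

According to Theorem \ref{error}, the sign of the error depends only on the position of $r$ among the nodes. Neither the coefficients nor the threshold play a role. In particular, the error cannot vanish at any further rate.

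\begin{corollary}\label{rigid}
If a diffusion matches $X$ at four distinct rates in $[0,\infty)$, then $X$ has no jumps. In particular, this is so if a diffusion without killing and with a natural lower boundary matches $X$ at three positive rates.
\end{corollary}
\begin{proof}
The diffusion is a substitute of order $3$ with the three smallest rates as nodes. Evaluating \eqref{errorformula} at the fourth rate gives $M=0$ for all $x<y$.
\end{proof}

Since $M$ does not depend on $r$, the theorem also covers non-exponential discounting.

\begin{corollary}
In Theorem \ref{error}, let $\beta\in C^n[0,\infty)$ and its first $n$ derivatives decay exponentially, and put $\beta(\infty)=0$. Then
$$
\E_x[\beta(\tau_y)]-\E_x[\beta(\tau^Y_y)]=\int\Big[\prod_{i=1}^n\Big(s_i+\frac d{dt}\Big)\beta\Big](t)\,M(dt).
$$
\end{corollary}
\begin{proof}
By uniqueness of Laplace transforms, the difference of the two laws on $[0,\infty)$ equals $\prod_i(s_i-d/dt)M$ as a distribution on $\mathbb R$. Apply this to a $C^n$ extension of $\beta$ multiplied by smooth cutoffs, and use dominated convergence.
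\end{proof}

For a diffusion without killing, the third order formula extends beyond our models. It needs neither the Markov property nor a finite jump intensity.

\begin{theorem}\label{free}
Let $Y$ be a diffusion without killing for which $a$ is natural, and let $0<r_1<r_2$. Let $Z$ be an adapted c\`adl\`ag process without upward jumps, with $Z_0=x$ and $Z_t,Z_{t-}\in\I$. Suppose that $e^{-r_it}\phi_{r_i}(Z_t)$ is a local martingale for $i=1,2$. Then \eqref{errorformula} holds for the passage times of $Z$, with nodes $0,r_1,r_2$ and some nonnegative measure $M$.
\end{theorem}
\begin{proof}
Since $\phi_{r_1}$ has a $C^2$ inverse, $Z$ is a semimartingale. Write
$$
\rho_r(v,\cdot)=\phi_r-c_0(v)-c_1(v)\phi_{r_1}-c_2(v)\phi_{r_2}.
$$
The first two derivatives of this function vanish at $v$. By \eqref{tp2} these two equations determine $c_1$ and $c_2$ as continuous functions of $v$. Applying $\A$ at $v$ gives $r\phi_r=\sum_{i=1}^2c_ir_i\phi_{r_i}$. It\^o's formula for the three functions gives
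$$
\phi_r(Z_t)-\phi_r(x)=\sum_{i=1}^2\int_0^tc_i(Z_{u-})\,d\phi_{r_i}(Z_u)+\sum_{0<u\leq t}\rho_r(Z_{u-},Z_u).
$$
Hence $e^{-rt}\phi_r(Z_t)-\sum_{u\leq t}e^{-ru}\rho_r(Z_{u-},Z_u)$ is a local martingale. Up to the passage time $\tau$ of $Z$ to $y$, the first term is bounded and the sum is monotone. Localization therefore yields
$$
\phi_r(y)\E[e^{-r\tau}]-\phi_r(x)=\E\sum_{u\leq\tau}e^{-ru}\rho_r(Z_{u-},Z_u).
$$
Insert \eqref{rem} and conclude as in Theorem \ref{error}.
\end{proof}

The proof has a hedging interpretation. Suppose that a perpetual claim is hedged in delta and gamma by two perpetual claims with other discount rates. Then every downward jump produces a hedging error of the same sign, whatever its size and location.

\section{The Sandwich Theorem}

We now show that two positive rates can indeed be matched. Fix $0<r_1<r_2$ and put
$$
u_1=\psi_{r_1},\qquad u_2=\psi_{r_2},\qquad w=\frac{u_2'}{u_1'},\qquad \mathcal Lf=u_1'\left(\frac{f'}{u_1'}\right)'.
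$$
For $z\leq x$ define
$$
H_f(x,z)=f(z)-f(x)-\frac{f'(x)}{u_1'(x)}\big(u_1(z)-u_1(x)\big),
$$
and set
\begin{equation}\label{H}
H(x,z)=H_{u_2}(x,z)=\int_z^x\big(w(x)-w(v)\big)u_1'(v)\,dv,\qquad h(x)=\int H(x,z)\,\nu(x,dz).
\end{equation}
The function $h$ is continuous, and $H(x,a):=H(x,a+)=w(x)u_1(x)-u_2(x)$. Applying $\G$ at $x$ to the function $u_2-w(x)u_1$ gives
\begin{equation}\label{key}
Au_1'w'+h=r_2u_2-r_1wu_1=(r_2-r_1)u_2-r_1H(\cdot,a).
\end{equation}
By \eqref{tp2}, a diffusion can match $X$ at $0,r_1,r_2$ only if $w'>0$. This is where monotonicity of the jumps enters.

\begin{lemma}\label{convex}
Under {\rm(M)}, $w'>0$ on $\I$ for all $0<r_1<r_2$.
\end{lemma}
\begin{proof}
By \eqref{H}, \eqref{key}, and Fubini's theorem,
\begin{equation}\label{FB}
F:=Au_1'w'=(r_2-r_1)u_2-B,\qquad B(x)=\int_a^x\big(r_1+N(x,v)\big)\big(w(x)-w(v)\big)u_1'(v)\,dv.
\end{equation}
We claim that \emph{if $w$ is nondecreasing up to $x$, then $w'(x)>0$.} Otherwise $w'(x)=0$. For $x'<x$, condition (M) and the bound $N\leq\lambda$ give
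$$
B(x)\leq B(x')+(r_1+\lambda)\big(w(x)-w(x')\big)u_1(x)=B(x')+o(x-x').
$$
Since $F(x)=0$ and $u_2'(x)>0$, it follows that
$$
F(x')\leq-(r_2-r_1)\big(u_2(x)-u_2(x')\big)+o(x-x')<0
$$
for $x'$ close to $x$. This contradicts the monotonicity of $w$ and proves the claim.

Identity \eqref{FB} and the claim hold equally on $[c,b)$ for the functions $u_i=\psi^c_{r_i}$ from Lemma \ref{psi}, with the integral starting at $c$. For these functions $w$ is $C^1$ on $[c,b)$. Thus $B(x)=O((x-c)^2)$ as $x\downarrow c$, whereas $u_2(x)\sim x-c$. Hence $w'>0$ immediately to the right of $c$, and by the claim $w'$ has no first zero in $(c,b)$. So $(\psi^c_{r_2})'/(\psi^c_{r_1})'$ is increasing.

Now let $c\downarrow a$. The normalized solutions converge locally in $C^1$, so $\psi_{r_2}'/\psi_{r_1}'$ is nondecreasing on $\I$. Another application of the claim completes the proof.
\end{proof}

\begin{lemma}\label{construct}
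Assume that $w'>0$ on $\I$. Let $Y^\sigma$ and $Y^\kappa$ be generated by
\begin{align*}
\A^\sigma f&=\left(A+\frac{h}{u_1'w'}\right)\mathcal Lf+\frac{r_1u_1}{u_1'}f',\\
\A^\kappa f&=A\,\mathcal Lf+\frac{(r_1+\kappa)u_1}{u_1'}f'-\kappa f,\qquad\text{where }\kappa=\frac{h}{H(\cdot,a)}.
\end{align*}
Then $h\geq0$ and $0\leq\kappa<\lambda$. The diffusion $Y^\sigma$ is the unique substitute of order $3$ with nodes $0,r_1,r_2$, and $Y^\kappa$ is the unique substitute of order $2$ with nodes $r_1,r_2$.
\end{lemma}
\begin{proof}
By \eqref{H}, $0\leq H(x,z)<H(x,a)$ for $a<z\leq x$. This gives the bounds on $h$ and $\kappa$. Both operators map $u_1$ to $r_1u_1$ because $\mathcal Lu_1=0$. They map $u_2$ to $r_2u_2$ by \eqref{key}, because $\mathcal Lu_2=u_1'w'$. In each case these two equations determine the two free coefficients, since
$$
u_1'u_2''-u_1''u_2'=(u_1')^2w'>0,\qquad u_1u_2'-u_1'u_2=u_1'H(\cdot,a)>0.
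$$

It remains to prove that $a$ is natural for $Y^\sigma$. Suppose that $w_0=w(a+)>0$. Then $u_2\geq w_0u_1$, while near $a$
$$
h+r_1H(\cdot,a)\leq(\lambda+r_1)(w-w_0)u_1=o(u_1).
$$
By \eqref{key}, $w'$ then dominates a positive multiple of $u_1/(Au_1')$ near $a$. This contradicts Lemma \ref{psi}, since $w'$ is integrable at $a$. Thus $w(a+)=0$.

Let $A^\sigma$ be the leading coefficient of $\A^\sigma$. From \eqref{key} and $u_2\leq wu_1$ we get $A^\sigma u_1'w'\leq(r_2-r_1)wu_1$, that is,
$$
\frac{u_1}{A^\sigma u_1'}\geq\frac{(\log w)'}{r_2-r_1}.
$$
The right side is not integrable at $a$. Since $u_1$ is the fundamental solution of $Y^\sigma$ at the rate $r_1$, condition \eqref{natural} holds.
\end{proof}

By \eqref{key}, the leading coefficient of $\A^\sigma$ is $(r_2u_2-r_1wu_1)/(u_1'w')$. Thus $Y^\sigma$ is determined by $L_{r_1}$ and $L_{r_2}$ alone, and $Y^\kappa$ by these together with $\sigma$. We write $L^\sigma_r$ and $L^\kappa_r$ for their passage time transforms and state our main result.

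\begin{theorem}\label{main}
Let $0<r_1<r_2$. Assume {\rm(M)} or, more generally, that $w'>0$ on $\I$. Let $x<y$.
\begin{enumerate}
\item[(A)] If $r_1\leq r\leq r_2$, then
$$
L^\sigma_r(x,y)\leq L_r(x,y)\leq L^\kappa_r(x,y).
$$
If $0<r\leq r_1$ or $r\geq r_2$, both inequalities are reversed. For $r\notin\{r_1,r_2\}$ they are strict if and only if $X$ jumps below $y$.
\item[(B)] Let $\mathcal C$ be the class of all models satisfying {\rm(B1)} and {\rm(B2)}, with any intensity and not necessarily satisfying {\rm(M)}, which have the same $\sigma$, $L_{r_1}$, and $L_{r_2}$ as $X$. For every $r>0$, the two bounds in {\rm(A)} are the infimum and the supremum of $L_r(x,y)$ over $\mathcal C$.
\end{enumerate}
\end{theorem}
\begin{proof}
(A) Apply Lemmas \ref{convex} and \ref{construct} and Theorem \ref{error}. The polynomial is $-r(r_1-r)(r_2-r)$ for $Y^\sigma$ and $(r_1-r)(r_2-r)$ for $Y^\kappa$.

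(B) All models in $\mathcal C$ have the same $w$ and the same two substitutes, so they all obey (A). We show that both bounds can be approached. Let $Y$ be either substitute and let $f$ be its fundamental solution at the rate $r$, normalized by $f(y)=1$. Given $\varepsilon>0$, choose $c<x$ with
\begin{equation}\label{cut}
\big(u_1(c)/u_1(y)\big)^{\min(1,r/r_1)}\leq\varepsilon.
\end{equation}
For a continuous function $j$ on $\I$ with $a<j(v)<v$, define
$$
\G^j\varphi(v)=A(v)\mathcal L\varphi(v)+\frac{r_1u_1(v)}{u_1'(v)}\varphi'(v)+h(v)\frac{H_\varphi(v,j(v))}{H(v,j(v))}.
$$
This operator has volatility $\sigma$, a continuous drift, and jumps from $v$ to $j(v)$ at the continuous rate $h(v)/H(v,j(v))$. By \eqref{key}, $\G^ju_i=r_iu_i$ for $i=1,2$.

We can choose $j$ so that $|(\G^j-r)f|\leq\varepsilon$ on $[c,y]$. Indeed,
$$
H_f(v,z)=\int_z^v\big(u_1(\xi)-u_1(z)\big)\,(f'/u_1')'(\xi)\,d\xi,
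$$
so $H_f(v,z)/H(v,z)$ is a weighted average of $\mathcal Lf/(u_1'w')$ over $[z,v]$. If $j(v)=v-\delta$ on $[c,y]$ and $\delta\downarrow0$, then $\G^jf\to\A^\sigma f$ uniformly on $[c,y]$. If instead $j$ equals a constant $z$ on $[c,y]$ and $z\downarrow a$, then $H_f(\cdot,z)\to f'u_1/u_1'-f$ because $f(a+)=0$. In this case $\G^jf\to\A^\kappa f$ uniformly on $[c,y]$. For the choice corresponding to $Y$, the limit is $rf$.

Let $\chi:\I\to[0,1]$ be continuous, compactly supported, and equal to $1$ on $[c,y]$. Put $\bar\G=\chi\G^j+(1-\chi)\G$. Its jump rate is bounded, and it coincides with $\G$ near both boundaries. After adding atoms on the diagonal to make the mass of the jump kernel constant, we obtain a model. Since $\bar\G u_i=r_iu_i$, this model belongs to $\mathcal C$ by \eqref{dyn}.

Let $\bar\psi$ be its fundamental solution at the rate $r$, with $\bar\psi(y)=1$. By \eqref{jensen} and \eqref{cut}, both $\bar\psi$ and $f$ take values in $[0,\varepsilon]$ on $(a,c]$. Applying \eqref{dyn0} to $f-\bar\psi$ in the new model gives
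$$
|f(x)-\bar\psi(x)|\leq\varepsilon+\varepsilon/r.
$$
As $\varepsilon$ was arbitrary, (B) follows.
\end{proof}

Theorem \ref{main} places jump risk between two continuous kinds of risk. Among all jump structures consistent with the observations, very small and frequent jumps act as volatility and give one extreme. Jumps almost to the lower boundary act as default and give the other. Together with Corollary \ref{rigid}, this also settles the first half of our question. If jumps are present and satisfy (M), a diffusion without killing and with a natural lower boundary can match any two positive rates, but never three.

\section{Exercise Policies and Certainty Equivalents}

Let $g$ be a continuous nondecreasing payoff with $g\leq0$ on $(a,x_0]$ and $g>0$ on $(x_0,b)$, where $x_0\in\I$. The optimal value, the best value of a threshold policy, and the certainty equivalent growth rate of \citet{AMR} are
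$$
V(x)=\sup_\tau\E_x\left[e^{-r\tau}g(X_\tau)\right],\qquad U(x)=\psi_r(x)\sup_{y\geq x}\frac{g(y)}{\psi_r(y)},\qquad\hat\mu(x)=\frac{r\psi_r(x)}{\psi_r'(x)}.
$$
Let $x^\ast$ denote the maximizer of $g/\psi_r$ when it exists and is unique. Superscripts $\sigma$ and $\kappa$ refer to the two substitutes. Nothing is paid after killing or on $\{\tau=\infty\}$.

\begin{theorem}\label{values}
Assume {\rm(M)}.
\begin{enumerate}
\item[(A)] For $r_1\leq r\leq r_2$ we have $U^\sigma\leq U\leq U^\kappa$ and $\hat\mu^\sigma\leq\hat\mu\leq\hat\mu^\kappa$. If the three thresholds exist, then $x^{\ast\sigma}\leq x^\ast\leq x^{\ast\kappa}$. All inequalities are reversed for $0<r\leq r_1$ and for $r\geq r_2$.
\item[(B)] Suppose that $r\geq r_1$ and that $g\circ u_1^{-1}$ is concave on $[u_1(x_0),\infty)$. Then $V=U$, and
$$
V^\sigma\leq V\leq V^\kappa\quad\text{if }r_1\leq r\leq r_2,\qquad V^\kappa\leq V\leq V^\sigma\quad\text{if }r\geq r_2.
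$$
\end{enumerate}
\end{theorem}
\begin{proof}
(A) Only thresholds with $g(y)>0$ matter in the suprema, so Theorem \ref{main} orders the functions $U$. The inequality $L^Y_r\leq L_r$ for all $x\leq y$ says that $\phi_r/\psi_r$ is nondecreasing. This gives $\phi_r/\phi_r'\leq\psi_r/\psi_r'$. Since $g/\psi_r=(g/\phi_r)(\phi_r/\psi_r)$, it also shows that $x^\ast$ cannot lie below the maximizer of $g/\phi_r$. The reverse case is symmetric.

(B) Consider any of the three processes, with fundamental solution $f$ at the rate $r$. By \eqref{jensen}, $f$ maps $\I$ onto $(0,\infty)$. We first show that \emph{its optimal value equals its best threshold value whenever $f'/u_1'$ is nondecreasing.}

In that case $u_1\circ f^{-1}$ is concave, so $G=g\circ f^{-1}$ is concave and nondecreasing on $[f(x_0),\infty)$. Put $\bar G(\xi)=\xi\sup_{\xi'\geq\xi}G(\xi')/\xi'$. This function is linear up to a maximizer of $G(\xi)/\xi$ and equals $G$ thereafter; it is linear throughout if there is no maximizer. Hence $\bar G$ is a nondecreasing concave majorant of $G$ with $\bar G(0+)=0$. A supporting line at $f(x)$ has the form $c_0+c_1\xi$ with $c_0,c_1\geq0$. Evaluated along the process and discounted, $f$ is a nonnegative local martingale. Every stopping time therefore yields at most $c_0+c_1f(x)=\bar G(f(x))$, which is the best threshold value.

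For $r\geq r_1$ this criterion applies to $X$ by Lemma \ref{convex} and to $Y^\sigma$ by \eqref{tp2}. For $Y^\kappa$ we have
$$
\frac{A\,\mathcal L\phi_r}{\phi_r}=r+\kappa-(r_1+\kappa)\frac{u_1}{u_1'}\,\frac{\phi_r'}{\phi_r}.
$$
By H\"older's inequality, $\phi_r'(x)/\phi_r(x)=-\lim_{y\downarrow x}(y-x)^{-1}\log L^\kappa_r(x,y)$ is concave in $r$. The right side of the display is thus convex in $r$. It is zero at $r_1$ and positive at $r_2$, hence positive for all $r\geq r_2$. So the criterion applies to $Y^\kappa$ for $r\geq r_2$.

By (A) we conclude that $V^\sigma=U^\sigma\leq U=V\leq U^\kappa\leq V^\kappa$ for $r_1\leq r\leq r_2$. For $r\geq r_2$ the same chain holds with $\sigma$ and $\kappa$ interchanged.
\end{proof}

When $\psi_{r_1}$ is convex, part (B) covers calls, capped calls, and all other payoffs that are concave above the break even state. In economic terms, an investor who reads jump risk as volatility sets the exercise threshold too low when interpolating between the calibration rates, and too high when extrapolating. An investor who reads it as default risk makes the opposite mistakes.

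\section{Explicit Illustrations}

\subsection{Arithmetic Dynamics}

Let $X$ be a L\'evy process with mean $\mu$, volatility $\sigma$, and downward jumps of intensity $\lambda$ with unit exponential sizes. Then $\psi_r(x)=e^{kx}$ and $\hat\mu=r/k$, where $k>0$ solves
$$
\tfrac12\sigma^2k^2+\mu k+J(k)=r,\qquad J(k)=\frac{\lambda k^2}{1+k}.
$$
Let $k_1,k_2$ correspond to $r_1,r_2$. The substitute $Y^\sigma$ replaces $J$ by its quadratic interpolant at $0,k_1,k_2$, and $Y^\kappa$ replaces it by its linear interpolant at $k_1,k_2$. The bounds \eqref{old} replace it by $\lambda k-\lambda$ and $\lambda k$.

Take $\mu=0.04$ and $\sigma=\lambda=0.1$, as in Table 1 of \citet{AMR}. Choose $k_1=1/2$ and $k_2=1$, so that $r_1\approx3.79\%$ and $r_2=9.5\%$. The exponents of $Y^\sigma$ and $Y^\kappa$ are $(23k^2+34k)/600$ and $(3k^2+64k-10)/600$. Table \ref{tab} shows the two reversals of order, and how much the information at two rates adds to \eqref{old}.

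\begin{table}[!ht]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$r$ & $\tilde X$ killed at rate $\lambda$ & $Y^\sigma$ & $X$ & $Y^\kappa$ & $\tilde X$\\
\hline
$2\%$ & 2.40 & 6.79 & 6.51 & 5.91 & 14.07\\
$5\%$ & 4.84 & 8.05 & 8.12 & 8.23 & 14.18\\
$20\%$ & 10.00 & 12.04 & 11.28 & 10.71 & 14.68\\
\hline
\end{tabular}
\caption{Certainty equivalent growth rates, in percent}\label{tab}
\end{table}

\subsection{Proportional Mean and Variance}

Consider a model on $(0,\infty)$ with
$$
\alpha(x)=\mu x,\qquad\sigma^2(x)+\lambda\int\gamma^2(x,\eta)\,\mathfrak m(d\eta)=\varsigma^2x^2,\qquad\mu>0.
$$
The division of the variance between Brownian motion and jumps may depend on the state. With $r_1=\mu$ and $r_2=2\mu+\varsigma^2$, formula \eqref{dyn} gives $u_1(x)=x$ and $u_2(x)=x^2$. Thus $w'=2$ and $H(x,z)=(x-z)^2$, and $Y^\sigma$ is the geometric Brownian motion with drift $\mu$ and volatility $\varsigma$.

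Under (M), Theorem \ref{values} shows that a perpetual call is worth at least its value under this geometric Brownian motion when $\mu\leq r\leq2\mu+\varsigma^2$. It is worth at most that value when $r\geq2\mu+\varsigma^2$. The critical rate does not depend on the strike, nor on how the variance is divided.

\subsection{Jumps That Do Not Preserve Order}

Condition (M) cannot simply be dropped from Lemma \ref{convex}. On $\mathbb R$, let $A=1$, $\tilde\alpha=0$, and $\nu(x,\cdot)=\lambda\delta_{x-\min(1,x^+/\varepsilon)}$. With $k=\sqrt r$ we have $\psi_r(x)=e^{kx}$ for $x\leq0$, and $0\leq\psi_r''\leq(r+\lambda)\psi_r$ everywhere. As $\varepsilon\downarrow0$, it follows that $\psi_r(\varepsilon)\to1$, $\psi_r'(\varepsilon)\to k$, and
$$
\frac{\psi_r''(\varepsilon)}{\psi_r'(\varepsilon)}\to k+\lambda\frac{1-e^{-k}}{k}.
$$
The last fraction is strictly decreasing in $k$. Given $r_1<r_2$, we therefore have $w'(\varepsilon)<0$ when $\lambda$ is large and $\varepsilon$ is small. By \eqref{tp2}, no diffusion without killing and with a natural lower boundary matches this model at $r_1$ and $r_2$.

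\section{Conclusions}

We have determined how far a continuous diffusion can imitate the threshold values of a spectrally negative jump diffusion satisfying (B1), (B2), and (M). At any two positive discount rates the jumps can be exchanged for volatility or for default risk. At every other rate the two substitutes err in opposite and known directions. Their values are the exact bounds over all models with the same volatility and the same values at the two rates. These bounds and the earlier bounds \eqref{old} are instances of a single error formula, which also rules out calibration at further rates.

The comparison of threshold policies holds at every positive rate and for every payoff considered in Section 5. For unrestricted optimal stopping we have proved it only for $r\geq r_1$ and for payoffs that are concave relative to $\psi_{r_1}$ above the break even state. How calibrated diffusions err when the stopping region is disconnected remains open.

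\end{document}
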